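\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\eE}{\widehat{\mathbb{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\title{A Near-Optimal Approximation Scheme for ReLU Regression\\ under Log-Concave Distributions}
\author{Claude}
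\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time approximation scheme for agnostic ReLU regression under every isotropic log-concave distribution on $\R^d$. It returns a single ReLU, with a bias term, whose square loss is at most $(1+\eta)\opt+\eps$. The running time is $d^{O(\eta^{-1/2}\log(1/\eta))}\,2^{\poly(1/\eta)}\,\polylog(1/\eps)$. Earlier algorithms for these distributions achieve a constant factor, and the scheme of Diakonikolas, Goel, Karmalkar, Klivans and Soltanolkotabi requires subgaussian tails and has exponent $\eta^{-3}$. Our exponent matches a statistical query lower bound up to the logarithmic factor. The same method gives a proper agnostic learner for halfspaces under isotropic log-concave distributions, and lowers the exponent of $d$ for that problem from $2^{\poly(1/\eps)}$ to $O(\eps^{-2}\log(1/\eps))$.

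The main idea is to move the examples before approximating by polynomials. A log-concave vector becomes subgaussian after a perturbation of small covariance, and on a sample a suitable perturbation can be found by convex programming.
\end{abstract}

\section{Introduction}

In ReLU regression, a learner receives samples $(x,y)$ from a distribution $\D$ on $\R^d\times\R$ and must predict $y$ nearly as well as the best ReLU does. We work in the agnostic model, so the dependence of $y$ on $x$ is arbitrary. Write $\sigma(a)=\max\{a,0\}$ and $\sigma_w(x)=\sigma(\ip{w,x})$, and let
\[
L(h):=\E_\D[(h(x)-y)^2],\qquad \opt:=\min_{w\in\R^d}L(\sigma_w).
\]
There is strong evidence that loss $\opt+\eps$ cannot be reached in time $\poly(d,1/\eps)$, even for Gaussian $x$ \cite{GKK19,DKPZ21,DKR23}. This leads to the study of multiplicative approximation.

Diakonikolas, Goel, Karmalkar, Klivans and Soltanolkotabi \cite{DGKKS20} proved two results of this kind. For isotropic log-concave $x$, they obtain loss $O(\opt)+\eps$ in polynomial time. For subgaussian $x$ and bounded labels, they obtain loss $(1+\eta)\opt+\eps$ in time $(d/\eta)^{O(1/\eta^3)}/\eps^2$, with a piecewise polynomial hypothesis. The second result excludes basic log-concave distributions, such as a product of exponentials, and it comes with no matching lower bound on the exponent.

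\begin{question}
Does ReLU regression have a polynomial-time approximation scheme (PTAS) under all isotropic log-concave distributions? How must the exponent of $d$ depend on $\eta$?
\end{question}

Our main theorem gives such a scheme, with an exponent of roughly $\eta^{-1/2}$.

\begin{theorem}\label{thm:main}
Let $x$ have an unknown isotropic log-concave distribution on $\R^d$, and let $\E[y^2]\le1$. There is an algorithm that, given $\eta,\eps,\delta\in(0,1/2)$, uses
\[
d^{\,O(\eta^{-1/2}\log(1/\eta))}\cdot 2^{\poly(1/\eta)}\cdot\polylog\frac1{\eps\delta}
\]
samples and time, and returns $h(x)=\sigma(\ip{w,x}+b)$ such that $L(h)\le(1+\eta)\opt+\eps$ with probability at least $1-\delta$.
\end{theorem}

Like the PTAS of \cite{DGKKS20}, the algorithm is improper, but here only because of the bias $b$. We have not optimized the factor $2^{\poly(1/\eta)}$, and we make no claim about subgaussian distributions that are not log-concave.

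The next theorem is evidence that the exponent is right, up to the logarithm, already for Gaussian marginals. It is the statistical query (SQ) lower bound of Diakonikolas, Kane, Pittas and Zarifis \cite{DKPZ21}, recast for multiplicative error.

\begin{theorem}\label{thm:sq}
There is $c>0$ such that the following holds for all $\eta\in(0,c)$ and $d\ge d_0(\eta)$. Suppose that an SQ algorithm, whenever $x\sim N(0,I_d)$ and $y\in\{\pm1\}$, returns with probability $2/3$ a hypothesis of any form with loss at most $(1+\eta)\opt+\eta$. Then it makes at least $2^{d^c}$ queries, or a query of tolerance at most $d^{-c/\sqrt\eta}$.
\end{theorem}

The method also applies to classification. For agnostically learning halfspaces to excess error $\eps$ under log-concave marginals, the best previous running time that we know of is $d^{2^{\poly(1/\eps)}}$, achieved by an improper learner (\cite{KKMS08}; see the discussion in \cite{DKM26}).

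\begin{theorem}\label{thm:half}
Let $x$ have an unknown isotropic log-concave distribution on $\R^d$, and let $y\in\{\pm1\}$. There is an algorithm that, given $\eps,\delta\in(0,1/2)$, uses $d^{\,O(\eps^{-2}\log(1/\eps))}\,2^{\poly(1/\eps)}\,\polylog(1/\delta)$ samples and time, and returns a halfspace $\sign(\ip{w,x}+b)$. With probability at least $1-\delta$, its misclassification error is within $\eps$ of the infimum over all halfspaces.
\end{theorem}

Here the SQ lower bound is $d^{\Omega(1/\eps^2)}$ \cite{DKPZ21}, so the exponent again matches up to the logarithm.

\subsection{Our Approach}

Let $w^*$ be an optimal weight vector and $w$ our current estimate. Write $w^*=w+sv$ with $v$ a unit vector, and put $t=\ip{v,x}$. We show that either a ReLU in the direction of $w$ is already good enough, or we can move $w$ closer to $w^*$. There are three ingredients.

\begin{itemize}
\item \emph{An uncorrelated error acts as a random bias.} Suppose that for $|\lambda|\le R$, the variable $e^{i\lambda t}$ is nearly uncorrelated with a few explicit functions of $(\ip{w,x},y)$. Then replacing $t$ by an independent copy changes the loss by about $s\sqrt{\opt}/R^2$. The replacement turns $\sigma_{w^*}$ into a ReLU with weight $w$ and a random bias. Choosing the best bias and scale then gains $\Omega(s^2)$. The net cost is $O(\opt/R^4)$, so $R\approx\eta^{-1/4}$ suffices.

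\item \emph{The examples can be made subgaussian.} Otherwise we must detect a correlation with $e^{i\lambda t}$. For subgaussian $t$, a Taylor polynomial of degree about $R^2$ approximates this function, but exponential tails rule this out. We show that $x$ is the sum of a vector with covariance at most $\kappa^2I$ and a vector dominated by a Gaussian of variance $O(\log(1/\kappa))$. The algorithm looks for such a decomposition of its sample.

\item \emph{A correlation reveals a direction.} After the examples are moved, the correlation is a low-degree polynomial in $v$. We use the Poincar\'e inequality to bound this polynomial by a quadratic form whose trace does not depend on $d$. A convex program finds the form, and a random eigenvector has a noticeable inner product with $v$.
\end{itemize}

Starting from a constant-factor solution, $\poly(1/\eta)$ successful steps are enough, and each succeeds with probability $\poly(\eta)$.

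\subsection{Prior and Related Work}

The constant-factor guarantee of \cite{DGKKS20} has been extended to other activations and weaker distributional assumptions \cite{DKTZ22,WZDD23}, and to arbitrary biases under the Gaussian \cite{GV25}. Their PTAS follows Daniely's scheme for halfspaces \cite{Dan15}, which combines localization with polynomial regression. Under log-concave distributions, approximating a Lipschitz function can require degree exponential in the inverse accuracy (see \cite{BK25,KW25}), which is the obstacle to that approach here.

For Gaussian marginals, proper agnostic learners are known for halfspaces and ReLUs \cite{DKKTZ21}, and Tikhonov and Vasilyan \cite{TV26} reach the exponent $O(\eps^{-2})$ for halfspaces. These papers average over the directions that the labels do not reveal, and we borrow this idea. Finding directions one after another, from moments conditioned on the label and on the directions already found, is the strategy of \cite{DIKZ25,DIKR25}, also for Gaussian marginals.

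For log-concave marginals, the closest work is that of Diakonikolas, Kane and Ma \cite{DKM26} on classification. For functions of halfspaces and fixed $\eta$, they obtain error $(1+\eta)\opt+\eps$ in time polynomial in $d$ and quasi-polynomial in $1/\eps$. Their discrepancy finder uses isoperimetry to locate directions in which moments differ, and Theorem~\ref{thm:dir} plays a similar role for us. Because they use the moments of $x$ itself, their exponent is governed by the degree of sandwiching polynomials under log-concave distributions. Zheng \cite{Zhe26} gives a proper constant-factor learner for affine halfspaces.

We use the Kannan--Lov\'asz--Simonovits (KLS) conjecture, recently proved by Bizeul, Klartag and Lehec \cite{BKL26} from a criterion of Song and Zhang; see also \cite{BaK26}. Our decomposition applies the forward--backward martingale argument of Lyons and Zheng \cite{LZ88} (see also \cite{NPSS06}) to the proximal sampler \cite{LST21}, whose contraction under a Poincar\'e inequality is known \cite{CCSW22}. Sum-of-squares moment bounds were proved for Poincar\'e distributions in \cite{KS17} and for subgaussian distributions in \cite{DHPT24}.

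\section{Preliminaries}

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ for the operator norm, and $\|Z\|_p=(\E|Z|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $A\lesssim B$ means $A\le CB$. We assume $d\ge2$. Time is counted in real arithmetic operations, and convex programs need only be solved approximately. The minimum defining $\opt$ is attained (Appendix~\ref{app:warm}), and we fix a minimizer $w^*$.

\paragraph{Standard facts.} We use the following results.

\begin{fact}[see \cite{LV07}]\label{f:lc}
If $x$ is isotropic log-concave and $|v|=1$, then $t=\ip{v,x}$ has density at most $1$, $\Pr[t\ge0]\ge1/e$, and $\E t^4\le C$. In particular, $\E\sigma(t)=\E|t|/2\ge1/8$.
\end{fact}

\begin{fact}[{\cite[Theorem 1.1]{BKL26}}]\label{f:kls}
There is an absolute constant $C_P\ge1$ such that $\Var f(x)\le C_P\,\E|\nabla f(x)|^2$ for every isotropic log-concave $x$ and every locally Lipschitz, square-integrable $f$.
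\end{fact}

\begin{fact}[\cite{BL76}]\label{f:bl}
If $X$ has density proportional to $e^{-V(x)-|x|^2/(2h)}$, with $V:\R^d\to\R\cup\{\infty\}$ convex, then $\Var f(X)\le h$ for every $1$-Lipschitz $f$.
\end{fact}

\begin{fact}[\cite{vBE65}]\label{f:mean}
The average $\bar Z$ of $n$ independent copies of $Z$ satisfies $\E|\bar Z-\E Z|\le4n^{-1/4}\|Z\|_{4/3}$.
\end{fact}

The following quantity links the algorithm to its analysis.

\begin{definition}[Low-frequency correlation]
For real random variables $q$ and $t$, let
\[
\rho_R(q,t):=\max_{|\lambda|\le R}\big|\Cov(q,e^{i\lambda t})\big|,\qquad\text{where }\ \Cov(q,Z)=\E[qZ]-\E[q]\,\E[Z].
\]
\end{definition}

\paragraph{Organization.} Section~\ref{sec:dir} turns a large correlation into a direction. Section~\ref{sec:struct} shows that small correlations yield a near-optimal ReLU. Section~\ref{sec:ptas} combines the two to prove Theorem~\ref{thm:main}, and Section~\ref{sec:half} proves Theorem~\ref{thm:half}. Three lemmas and Theorem~\ref{thm:sq} are proved in the appendices.

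\section{Finding a Correlated Direction via Convex Programming}\label{sec:dir}

\begin{theorem}\label{thm:dir}
Let $R\ge2$ and $\tau\in(0,1/2)$. There are $k=O(R^2\log(R/\tau))$ and $\gamma=c\tau/R$ with the following property. Let $(x,q)$ be a random pair with $x$ isotropic log-concave and $\|q\|_2\le1$. Algorithm~1 uses $(dk)^{O(k)}$ samples of $(x,q)$ and as much time, and returns a random unit vector $u$. For every fixed unit vector $v$ with $\rho_R(q,\ip{v,x})\ge\tau$,
\[
\Pr[\ip{u,v}\ge\gamma]\ge\gamma^2 .
\]
\end{theorem}

The analysis rests on the following decomposition, proved in Appendix~\ref{app:dec}. The algorithm does not need to know the map $\phi$.

\begin{lemma}[Subgaussian correction]\label{lem:dec}
Let $x$ be isotropic log-concave, let $\ell\ge1$ be an integer, and put $\nu=16C_P\ell$. There is a $2$-Lipschitz map $\phi:\R^d\to\R^d$ such that
\begin{enumerate}
\item[(i)] $\E[(x-\phi(x))(x-\phi(x))^\top]\preceq4^{-\ell}I$;
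\item[(ii)] $\E F(\phi(x))\le\E_{z\sim N(0,\nu I)}F(z)$ for every convex $F:\R^d\to[0,\infty)$.
\end{enumerate}
\end{lemma}

\paragraph{Parameters.} Set
\[
\kappa=\frac{\tau}{220},\qquad \ell=\Big\lceil\log_2\frac{2R}\kappa\Big\rceil,\qquad \nu=16C_P\ell,\qquad k=\lceil4e\nu R^2\rceil,\qquad\Lambda=\frac{4C_P}{\kappa}.
\]
Then $2^{-k}\le R^24^{-\ell}\le\kappa^2/4$. Let $\phi$ be the map of Lemma~\ref{lem:dec} for this $\ell$.

For $g\in\{\pm\cos,\pm\sin\}$, let $p$ be the degree-$k$ Taylor polynomial of $g$ at $0$. Taylor's theorem gives $|p'(t)-g'(t)|\le|t|^k/k!$ and the first of the following bounds. The other two then follow from $|g|,|g'|\le1$:
\begin{equation}\label{eq:taylor}
|p(t)-g(t)|\le\frac{2|t|^k}{k!},\qquad p(t)^2\le2+\frac{8t^{2k}}{k!^2},\qquad p'(t)^2\le2+\frac{2t^{2k}}{k!^2}.
\end{equation}

\paragraph{Pseudoexpectations.} Let $\mathcal P$ be the set of linear functionals $\pE$ on polynomials of degree at most $2k$ in $\theta\in\R^d$ such that
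\[
\pE1=1,\qquad \pE A^2\ge0\ \text{ if }\deg A\le k,\qquad \pE|\theta|^{2j}\le R^{2j}\ \text{ for }j\le k.
\]
Evaluation at any point of norm at most $R$ belongs to $\mathcal P$. Each $\pE\in\mathcal P$ satisfies the Cauchy--Schwarz inequality $(\pE AB)^2\le\pE A^2\,\pE B^2$ for $A,B$ of degree at most $k$. Hence it maps every monomial into $[-R^{2k},R^{2k}]$, and $\mathcal P$ is compact and convex. A nonnegative univariate polynomial is a sum of squares, so we may substitute $t=\ip{\theta,z}$ in the last two inequalities of \eqref{eq:taylor} and apply $\pE$.

To each $\pE\in\mathcal P$ we associate
\[
G(z)=\pE\,p(\ip{\theta,z}),\qquad\psi(z)=\frac{\pE\ip{\theta,z}^{2k}}{k!^2},\qquad\Sigma=\pE\,\theta\theta^\top,\qquad |z|_\Sigma=(z^\top\Sigma z)^{1/2}.
\]
Note that $\Sigma\succeq0$ and $\mathrm{tr}\,\Sigma\le R^2$. Below, $\eE$ denotes the average over the sample index $i\in\{1,\dots,n\}$.

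\paragraph{Algorithm 1: Finding a direction.}
\begin{enumerate}
\item Replace $q$ by $(q-q')/\sqrt2$, where $q'$ comes from an independent sample. Draw $n=(dk)^{Ck}$ such pairs $(x_i,q_i)$. Choose $g\in\{\pm\cos,\pm\sin\}$ uniformly at random.
\item Find $z_1,\dots,z_n\in\R^d$ such that
\begin{equation}\label{eq:prog}
R^2\big\|\eE(x_i-z_i)(x_i-z_i)^\top\big\|_\op\le\kappa^2\qquad\text{and}\qquad\max_{\pE\in\mathcal P}\eE\,\psi(z_i)\le\kappa^2 .
\end{equation}
\item Let $P(\theta)=\eE\,q_i\,p(\ip{\theta,z_i})$. Among matrices $M\succeq0$ of trace $1$, minimize, to within $\kappa$,
\[
\Phi(M):=\max_{\pE\in\mathcal P}\ \pE\big[P(\theta)-\Lambda\,\theta^\top M\theta\big].
\]
\item From an orthonormal eigenbasis of $M$, choose a vector with probability equal to its eigenvalue. Return it with a uniformly random sign.
\end{enumerate}
If a step fails or exceeds the time bound, the algorithm returns an arbitrary unit vector.

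\medskip
For the rest of this section, $q$ denotes the variable produced in Step~1. Thus $\E q=0$ and $\|q\|_2\le1$.

\begin{lemma}\label{lem:pseudo}
For every $\pE\in\mathcal P$:
\begin{enumerate}
\item[(a)] $\psi$ is nonnegative and convex, and $\E\psi(\phi(x))\le\kappa^2/4$;
\item[(b)] $|G(z)-G(z')|\le2|z-z'|_\Sigma+7\sqrt{\psi(z)+\psi(z')}$ for all $z,z'$;
\item[(c)] $\E[q\,G(\phi(x))]\le\kappa+\Lambda\|\Sigma\|_\op$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
By assumption, $|\E[qe^{i\lambda\ip{v,x}}]|\ge\tau/\sqrt2$ for some $|\lambda|\le R$. Fix this $\lambda$. With probability at least $1/4$, the chosen $g$ satisfies $\E[q\,g(\lambda\ip{v,x})]\ge\tau/2$, and we condition on such a choice.

\emph{Sampling.} Put $z_i^*=\phi(x_i)$. We claim that with probability at least $1/2$,
\begin{gather}
\eE q_i^2\le9,\qquad\eE\,q_i\,g(\lambda\ip{v,x_i})\ge\frac\tau2-\kappa,\qquad R^2\big\|\eE(x_i-z_i^*)(x_i-z_i^*)^\top\big\|_\op\le\frac{\kappa^2}2,\label{eq:ev1}\\
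\eE\,\psi(z_i^*)\le\frac{\kappa^2}2\quad\text{and}\quad\eE\,q_iG(z_i^*)\le2\kappa+\Lambda\|\Sigma\|_\op\qquad\text{for all }\pE\in\mathcal P.\label{eq:ev2}
\end{gather}
The first inequality fails with probability at most $1/9$. By the choice of $g$ and Lemmas~\ref{lem:dec} and~\ref{lem:pseudo}, the others hold for population averages with slack at least $\kappa^2/4$. They involve the averages of $(dk)^{O(k)}$ fixed random variables: $q\,g(\lambda\ip{v,x})$, the entries of $(x-\phi(x))(x-\phi(x))^\top$, and the monomials of degree at most $2k$ in $\phi(x)$, with or without a factor $q$. These averages enter with coefficients of size $k^{O(k)}$, uniformly over $\mathcal P$. Each variable has $L^{4/3}$ norm $k^{O(k)}$, by H\"older's inequality and Lemma~\ref{lem:dec}. Since $1/\kappa\le2^k$, the claim follows from Fact~\ref{f:mean}, Markov's inequality and a union bound. Assume \eqref{eq:ev1} and \eqref{eq:ev2} from now on.

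\emph{Running time.} The set $\mathcal P$ is a bounded spectrahedron of size $(dk)^{O(k)}$. It contains a ball of radius $2^{-(dk)^{O(k)}}$ around the moments of the uniform distribution on $[-1/d,1/d]^d$. So linear functions can be maximized over it by semidefinite programming, and we can evaluate $\Phi$ and both left-hand sides of \eqref{eq:prog} to the accuracy required. These functions are convex, by Lemma~\ref{lem:pseudo}(a) in the case of $\psi$. The points $z_i^*$ satisfy \eqref{eq:prog} with slack $\kappa^2/2$, we may restrict to $|z_i-x_i|\le\sqrt n$, and \eqref{eq:ev1}--\eqref{eq:ev2} bound all $|x_i|$ and $|q_i|$ by $\poly(n)$. Thus the ellipsoid method \cite{GLS88} carries out Steps~2 and~3 in time $(dk)^{O(k)}$.

\emph{The value of Step 3 is small.} Fix $\pE\in\mathcal P$. Both $(z_i)$ and $(z_i^*)$ satisfy \eqref{eq:prog}, and $\mathrm{tr}\,\Sigma\le R^2$. The triangle inequality therefore gives $(\eE|z_i-z_i^*|_\Sigma^2)^{1/2}\le2\kappa$. By Lemma~\ref{lem:pseudo}(b) and Cauchy--Schwarz,
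\[
\pE P=\eE\,q_iG(z_i)\le\eE\,q_iG(z_i^*)+3\big(4\kappa+7\sqrt2\,\kappa\big)\le44\kappa+\Lambda\|\Sigma\|_\op .
\]
The function $\pE P-\Lambda\,\mathrm{tr}(M\Sigma)$ is affine in each of $\pE$ and $M$, and both range over compact convex sets. By the minimax theorem,
\[
\min_M\Phi(M)=\max_{\pE\in\mathcal P}\big(\pE P-\Lambda\|\Sigma\|_\op\big)\le44\kappa .
\]
So the matrix found in Step~3 has $\Phi(M)\le45\kappa$.

\emph{The matrix $M$ has weight on $v$.} Evaluation at $\lambda v$ belongs to $\mathcal P$. By \eqref{eq:taylor},
\[
|g(\ip{\lambda v,x_i})-p(\ip{\lambda v,z_i})|\le|\ip{\lambda v,x_i-z_i}|+2|\ip{\lambda v,z_i}|^k/k!,
\]
and by \eqref{eq:prog} the right-hand side has root mean square at most $3\kappa$. Hence $P(\lambda v)\ge\tau/2-10\kappa$, and
\[
\Lambda R^2\,v^\top Mv\ \ge\ P(\lambda v)-\Phi(M)\ \ge\ \tau/2-55\kappa=\tau/4 .
\]
Over the randomness of Step~4, we get $\E\ip{u,v}^2=v^\top Mv\ge\beta:=\tau/(4\Lambda R^2)$. As $\ip{u,v}^2\le1$, it follows that $\ip{u,v}\ge\sqrt{\beta/2}$ with probability at least $\beta/4$. The overall probability is at least $\beta/32$, so we may take $\gamma=\sqrt{\beta/32}=c\tau/R$.
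\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pseudo}]
(a) Nonnegativity is clear. The second derivative of $\psi$ at $z$ in a direction $u$ is a positive multiple of $\pE(\ip{\theta,z}^{k-1}\ip{\theta,u})^2\ge0$, so $\psi$ is convex. By Lemma~\ref{lem:dec}(ii),
\[
\E\psi(\phi(x))\le\frac{(2k-1)!!\,\nu^k\,\pE|\theta|^{2k}}{k!^2}\le\frac{(2\nu R^2)^k}{k!}\le\Big(\frac{2e\nu R^2}{k}\Big)^k\le2^{-k}\le\frac{\kappa^2}4 .
\]

(b) Cauchy--Schwarz for $\pE$ and \eqref{eq:taylor} give, for all $z$ and $u$,
\begin{equation}\label{eq:grad}
G(z)^2\le2+8\psi(z),\qquad\ip{\nabla G(z),u}^2=\big(\pE[\ip{\theta,u}\,p'(\ip{\theta,z})]\big)^2\le(2+2\psi(z))\,|u|_\Sigma^2 .
\end{equation}
If $\psi(z)+\psi(z')\le1$, then $\psi\le1$ on the segment from $z$ to $z'$, and integrating the gradient gives $|G(z)-G(z')|\le2|z-z'|_\Sigma$. Otherwise $G(z)^2$ and $G(z')^2$ are both at most $10(\psi(z)+\psi(z'))$, and $2\sqrt{10}\le7$.

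(c) Apply Fact~\ref{f:kls} to $G\circ\phi$. Since $\phi$ is $2$-Lipschitz, \eqref{eq:grad} and (a) give
\[
\Var\,G(\phi(x))\le4C_P\,\E|\nabla G(\phi(x))|^2\le16C_P\|\Sigma\|_\op .
\]
As $\E q=0$ and $\|q\|_2\le1$, we conclude that $\E[qG(\phi(x))]\le4\sqrt{C_P\|\Sigma\|_\op}\le\kappa+\Lambda\|\Sigma\|_\op$.
\end{proof}

\begin{remark}
Fact~\ref{f:kls} enters the paper only through Theorem~\ref{thm:dir}, where $k$ is proportional to $C_P$ and $\gamma$ to $C_P^{-1/2}$. With Klartag's earlier bound $C_P=O(\log d)$ \cite{Kla23}, the same proofs give Theorems~\ref{thm:main} and~\ref{thm:half} with running time quasi-polynomial in $d$.
\end{remark}

\section{Small Correlations Suffice for Approximate Learning}\label{sec:struct}

In this section and the next, $R$ is an integer larger than a suitable absolute constant, and
\[
T=R^4,\qquad\tau=T^{-8}.
\]
Fix a vector $w$ and a scale $S>0$. Let $\bar w=w/|w|$, or any fixed unit vector if $w=0$. Put $a=\ip{w,x}$ and $\xi=y-\sigma(a)$. Let $\Gamma=\{a_j\}$ be the set of the $2T^2+1$ multiples of $S/T$ in $[-TS,TS]$. Let $\bar a$ be the point of $\Gamma$ nearest to $a$, and let $\one_j$ be the indicator that $\bar a=a_j$. We define a set of \emph{tests} and a set of \emph{candidates}:
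\begin{align*}
\mathcal Q(w,S)&=\Big\{\one_j,\ \ \frac{\sigma(\xi)\one_j}{2S},\ \ \frac{\sigma(-\xi)\one_j}{2S}\ :\ a_j\in\Gamma\Big\},\\
\mathcal H(w,S)&=\big\{x\mapsto\sigma(\ip{w+r\bar w,x}+b)\ :\ r,b\in\Gamma\big\}.
\end{align*}
Every test can be computed from a sample $(x,y)$.

\begin{theorem}\label{thm:struct}
Suppose that $\opt\le S^2$ and $w^*=w+sv$, where $|v|=1$ and $0\le s\le S$. Suppose also that either $s\le S/T$, or $\rho_R(q,\ip{v,x})\le\tau$ for all $q\in\mathcal Q(w,S)$. Then some $f\in\mathcal H(w,S)$ has $L(f)\le\opt+CS^2/T$.
\end{theorem}

We keep the first hypothesis throughout the section. It implies
\begin{equation}\label{eq:xi}
\|\xi\|_2=\sqrt{L(\sigma_w)}\le\sqrt{\opt}+s\le2S,
\end{equation}
so every test $q$ satisfies $q\ge0$ and $\|q\|_2\le1$. Let $t=\ip{v,x}$, and let $t'$ be a copy of $t$ independent of $(x,y)$. Define the loss with a random bias,
\[
L':=\E\big[(\sigma(a+st')-y)^2\big].
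\]
Let $\mathcal F$ be defined like $\mathcal H(w,S)$, but with $r,b$ ranging over all of $[-TS,TS]$, and let $L_{\mathcal F}=\min_{f\in\mathcal F}L(f)$. By \eqref{eq:xi}, $L_{\mathcal F}\le4S^2$. The theorem follows from two estimates.

\begin{lemma}[Cost of a random bias]\label{lem:cost}
If $s>0$ and $\rho_R(q,t)\le\tau$ for all $q\in\mathcal Q(w,S)$, then $L'\le\opt+C\big(sS/R^2+s^2/\sqrt R+S^2/T\big)$.
\end{lemma}

\begin{lemma}[Gain from the best bias and scale]\label{lem:gain}
If $s>0$, then $L_{\mathcal F}\le L'-cs^2+4S^2/T^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
If $s\le S/T$, then $\sigma_w\in\mathcal H(w,S)$ has loss at most $(\sqrt\opt+s)^2\le\opt+3S^2/T$. Otherwise we combine the two lemmas. Since $R$ is large, the term $Cs^2/\sqrt R$ is at most $cs^2/2$, and so
\[
L_{\mathcal F}\le\opt-\frac c2s^2+\frac{CsS}{R^2}+\frac{CS^2}T\le\opt+\frac{C^2S^2}{2cR^4}+\frac{CS^2}T .
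\]
Recall that $R^4=T$. Rounding $r$ and $b$ to $\Gamma$ moves the minimizer by at most $S/T$ in $L^2$, which raises its loss by at most $5S^2/T$.
\end{proof}

To prove Lemma~\ref{lem:cost}, we need to pass from exponentials to thresholds and ReLUs. Part (a) of the next lemma is a form of Esseen's smoothing inequality. Part (b) is a second-order version, and its factor $1/R^2$ determines our exponent. The proof is in Appendix~\ref{app:smooth}.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $t$ be an isotropic log-concave real random variable, let $q\ge0$ with $\|q\|_2\le1$, and suppose that $\rho_R(q,t)\le\tau$ for some $R\ge1$ and $\tau\in(0,1]$. Then for every $b\in\R$,
\begin{enumerate}
\item[(a)] $|\Cov(q,\one\{t>b\})|\lesssim\E[q]/R+\sqrt{\tau R}$;
\item[(b)] $|\Cov(q,\sigma(t+b))|\lesssim\E[q]/R^2+(1+|b|)\sqrt\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
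Let $D(a,t)=\sigma(a+st)-\sigma(a)$, so that
\[
\opt=\E(\xi-D(a,t))^2,\qquad L'=\E(\xi-D(a,t'))^2 .
\]
The function $D$ is $1$-Lipschitz in $a$ and $s$-Lipschitz in $t$, and $|D(a,t)|\le s|t|$. If $|a|>TS$ and $|t|\le T$, then $D(a,t)=D(\bar a,t)$, because both equal $st$ or both vanish. In all cases, therefore,
\[
|D(a,t)-D(\bar a,t)|\le(1+2t^2)\,S/T,
\]
and likewise for $t'$. By \eqref{eq:xi} and Fact~\ref{f:lc}, replacing $a$ by $\bar a$ inside $D$ changes each of the two losses by $O(S^2/T)$. Now expand the squares, and use $\E[qF(t)]-\E[qF(t')]=\Cov(q,F(t))$ for $q$ a function of $(x,y)$. This gives
\begin{equation}\label{eq:split}
L'-\opt\le\frac{CS^2}T+2\sum_j\big|\Cov(\xi\one_j,D(a_j,t))\big|+\sum_j\big|\Cov(\one_j,D(a_j,t)^2)\big| .
\end{equation}

In the first sum, $D(a_j,t)$ differs from $s\,\sigma(t+a_j/s)$ by a constant, and $\xi\one_j$ is $2S$ times the difference of two tests. The expectations of all these tests add up to $\E|\xi|/(2S)\le1$. By Lemma~\ref{lem:smooth}(b), the sum is
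\[
\lesssim\frac{sS}{R^2}+S\sum_j(s+|a_j|)\sqrt\tau\ \lesssim\ \frac{sS}{R^2}+S^2T^3\sqrt\tau\ =\ \frac{sS}{R^2}+\frac{S^2}T .
\]

For the second sum, let $F_j(t)=D(a_j,t)^2$ and $B=R^{1/4}$, and let $\tilde t$ be $t$ clipped to $[-B,B]$. Since $|F_j(t)-F_j(\tilde t)|\le s^2t^4/B^2$, replacing $t$ by $\tilde t$ changes the whole sum by at most $2s^2\,\E t^4/B^2$. Moreover,
\[
\Cov(\one_j,F_j(\tilde t))=\int_{-B}^BF_j'(r)\,\Cov(\one_j,\one\{t>r\})\,dr,\qquad|F_j'(r)|\le2s^2|r| .
\]
By Lemma~\ref{lem:smooth}(a) and $\sum_j\E\one_j=1$, the second sum is
\[
\lesssim\frac{s^2}{B^2}+s^2B^2\Big(\frac1R+T^2\sqrt{\tau R}\Big)\ \lesssim\ \frac{s^2}{\sqrt R}+\frac{S^2}T .
\]
Substituting both bounds in \eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Write $f_b=\sigma(a+b)$, so that $L'=\E_{t'}L(f_{st'})$. Consider
\[
\mathcal K=\{\sigma(\ip{w+r\bar w,x}+b):\ r\ge-|w|,\ b\ge0\}.
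\]
This set is closed under multiplication by nonnegative scalars, and it contains $f_b$ for $b\ge0$.

We first show that $\inf_{\mathcal K}L\ge L_{\mathcal F}$. Since $f_0\in\mathcal F$, it suffices to show that every $f\in\mathcal K$ with $L(f)\le L(f_0)$ lies in $\mathcal F$. By \eqref{eq:xi}, such an $f$ has $\|f-f_0\|_2\le4S$. On the event $\ip{\bar w,x}\ge0$ we have $f-f_0=r\ip{\bar w,x}+b$. By Fact~\ref{f:lc}, with probability at least $1/e-1/5>1/6$ this event holds and $|r\ip{\bar w,x}+b|\ge|r|/10$. Hence $|r|\lesssim S$. The triangle inequality on the event $\ip{\bar w,x}\ge0$ then gives $b/\sqrt e\le4S+|r|\lesssim S$. As $T$ is large, $f\in\mathcal F$.

Next, let $m=\sup\{\E[fy]:f\in\mathcal K,\ \|f\|_2\le1\}\ge0$. Multiplying near-maximizers by $m$ shows that $\inf_{\mathcal K}L\le\E y^2-m^2$. So every $f\in\mathcal K$ satisfies
\begin{equation}\label{eq:cone}
L(f)\ge\E y^2-2m\|f\|_2+\|f\|_2^2\ge L_{\mathcal F}+(\|f\|_2-m)^2 .
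\end{equation}

We now show that $\|f_b\|_2$ is close to $m$ only for a short interval of $b\ge 0$. For $b_2>b_1\ge0$ we have $f_{b_2}\ge f_{b_1}\ge0$. Keeping only the event $a\ge0$ and using Fact~\ref{f:lc},
\[
\|f_{b_2}\|_2^2-\|f_{b_1}\|_2^2\ge(b_2-b_1)\,\E\big[(2a+b_1+b_2)\one\{a\ge0\}\big]\ge\frac{b_2-b_1}8\,(2|w|+b_1+b_2).
\]
Since $\|f_b\|_2\le|w|+b$, it follows that $\|f_{b_2}\|_2-\|f_{b_1}\|_2\ge(b_2-b_1)/8$. The values $t'\ge0$ with $|\|f_{st'}\|_2-m|<s/80$ thus lie in an interval of length $1/5$. By \eqref{eq:cone}, we have $L(f_{st'})\ge L_{\mathcal F}+(s/80)^2$ with probability at least $1/6$.

Finally, $L(f_{st'})\ge L_{\mathcal F}$ whenever $t'\ge-T$. For $t'\ge0$ this follows from \eqref{eq:cone}, and for $-T\le t'<0$ we have $f_{st'}\in\mathcal F$. Since $\Pr[t'<-T]\le T^{-2}$, we obtain $L'\ge(1-T^{-2})L_{\mathcal F}+cs^2$. The lemma follows because $L_{\mathcal F}\le4S^2$.
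\end{proof}

\section{A PTAS for ReLU Regression}\label{sec:ptas}

We start from the constant-factor solution of \cite{DGKKS20}. Appendix~\ref{app:warm} gives a short proof of the version we need, which allows unbounded labels.

\begin{lemma}[Warm start]\label{lem:warm}
Under the assumptions of Theorem~\ref{thm:main}, with $\poly(d,\log(1/(\eps\delta)))$ samples and time one can find $w_0$ such that $|w_0-w^*|^2\le C_0(\opt+\eps)$ with probability at least $1-\delta/3$. Here $C_0\ge1$ is an absolute constant.
\end{lemma}

Let $R=\lceil C_1\eta^{-1/4}\rceil$ for a large absolute constant $C_1$. Let $T$ and $\tau$ be as in Section~\ref{sec:struct}, and $k$ and $\gamma$ as in Theorem~\ref{thm:dir}. Put
\[
J=\lceil(T/\gamma)^2\rceil,\qquad p_0=\Big(\frac{\gamma^2}{3(2T^2+1)}\Big)^{J}=2^{-\poly(1/\eta)} .
\]
For a candidate $f=\sigma(\ip{w',x}+b)$, stored with its parameters, define
\[
\Delta_f=|w'-w_0|+|b|,\qquad Z_f=(f(x)-y)^2-(\sigma_{w_0}(x)-y)^2 .
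\]

\paragraph{Algorithm 2: PTAS for ReLU regression.}
\begin{enumerate}
\item Compute $w_0$ by Lemma~\ref{lem:warm}. Let $\mathcal L$ be an empty list.
\item For each $S\in\{\sqrt\eps,2\sqrt\eps,4\sqrt\eps,\dots\}$ with $S^2\le8C_0$, run $\lceil\ln(3/\delta)/p_0\rceil$ independent walks. A walk starts at $w=w_0$ and repeats the following $J+1$ times.
\begin{enumerate}
\item Add $\mathcal H(w,S)$ to $\mathcal L$.
\item Choose $q\in\mathcal Q(w,S)$ uniformly, and run Algorithm~1 on fresh samples of $(x,q)$ to get $u$.
\item Replace $w$ by $w+(\gamma S/T)\,u$.
\end{enumerate}
\item Draw $O(\log(|\mathcal L|/\delta))$ fresh batches of $CT^{12}$ samples. For $f\in\mathcal L$, let $\widehat Z_f$ be the median of the batch averages of $Z_f$. Return the $f\in\mathcal L$ that minimizes $\widehat Z_f+\Delta_f^2/T^3$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the success of Step~1. Since $\opt\le\E y^2\le1$, one of the scales satisfies
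\[
C_0(\opt+\eps)\le S^2\le4C_0(\opt+\eps).
\]
Fix this $S$. Then $\opt\le S^2$ and $|w_0-w^*|\le S$.

\emph{The list contains a good candidate.} Call $w$ \emph{good} if $|w-w^*|\le S$ and the conclusion of Theorem~\ref{thm:struct} holds for $w$. Suppose that a walk is at a point $w=w^*-sv$, with $|v|=1$ and $0\le s\le S$, that is not good. Then $s>S/T$, and some test has $\rho_R(q,\ip{v,x})>\tau$. By Theorem~\ref{thm:dir}, the next direction satisfies $\ip{u,v}\ge\gamma$ with probability at least $\gamma^2/(3(2T^2+1))$. In that case, since the step length $\alpha=\gamma S/T$ is at most $\gamma s$,
\begin{equation}\label{eq:step}
|w+\alpha u-w^*|^2\le s^2-2\alpha\gamma s+\alpha^2\le s^2-\alpha^2 .
\end{equation}
As $J\alpha^2\ge S^2$, at most $J$ consecutive successful steps lead to a good point. So each walk visits a good point with probability at least $p_0$, and some walk does with probability at least $1-\delta/3$. The list then contains an $f$ with
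\[
L(f)\le\opt+CS^2/T\qquad\text{and}\qquad\Delta_f\le2S+2TS\le4TS .
\]

\emph{Selection.} Let $L_0=L(\sigma_{w_0})\le4S^2$. For any candidate $f'$ we have $\|f'-\sigma_{w_0}\|_4\lesssim\Delta_{f'}$ and
\[
Z_{f'}=(f'-\sigma_{w_0})^2+2(f'-\sigma_{w_0})(\sigma_{w_0}-y).
\]
H\"older's inequality gives $\|Z_{f'}\|_{4/3}\lesssim\Delta_{f'}^2+L_0$. By Fact~\ref{f:mean}, each batch average is within $(\Delta_{f'}^2+L_0)/T^3$ of $\E Z_{f'}=L(f')-L_0$ with probability at least $9/10$. With probability at least $1-\delta/3$, the same holds for all the medians. The output $h$ then satisfies
\[
L(h)-L_0\le\widehat Z_h+\frac{\Delta_h^2+L_0}{T^3}\le\widehat Z_f+\frac{\Delta_f^2+L_0}{T^3}\le L(f)-L_0+\frac{2(\Delta_f^2+L_0)}{T^3}.
\]
Therefore $L(h)-\opt\lesssim S^2/T\lesssim(\opt+\eps)/R^4$. For $C_1$ large enough, this gives $L(h)\le(1+\eta)\opt+\eps$.

\emph{Complexity.} The number of calls to Algorithm~1 and the size of $\mathcal L$ are both at most $2^{\poly(1/\eta)}\log(1/\eps)\log(1/\delta)$. Each call costs $(dk)^{O(k)}$, where $k=O(R^2\log R)=O(\eta^{-1/2}\log(1/\eta))$.
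\end{proof}

\section{Proper Agnostic Learning of Halfspaces}\label{sec:half}

For halfspaces the argument is simpler. The class already allows a bias, and only additive error is required. We count the two constant classifiers as halfspaces.

\begin{proof}[Proof of Theorem~\ref{thm:half}]
Fix $h^*=\sign(\ip{w^*,x}+b^*)$ with $|w^*|=1$, whose error is within $\eps/4$ of the infimum. In this proof, $R=\lceil C_2/\eps\rceil$ for a large absolute constant $C_2$, and $\tau=R^{-7}$.

Let $w=w^*-sv$ with $|v|=1$ and $0\le s\le1$. Put $a=\ip{w,x}$ and $t=\ip{v,x}$, and let $t'$ be an independent copy of $t$. Let $\{a_j\}$ be the multiples of $1/R$ in $[-R,R]$, and let $\bar a$ be the one nearest to $a$. The tests are now the $O(R^2)$ indicators $q_{j,o}=\one\{\bar a=a_j,\ y=o\}$, for $o\in\{\pm1\}$. We claim that if $s\le R^{-2}$, or if $\rho_R(q,t)\le\tau$ for all tests, then the error of $\sign(a+b)$ exceeds that of $h^*$ by at most $O(1/R)$, for some $b$.

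Suppose that $s\le R^{-2}$. The classifiers $\sign(a+b^*)$ and $h^*$ can differ only if $|\ip{w^*,x}+b^*|\le1/R$ or $|t|\ge R$. This has probability $O(1/R)$.

In the other case, we compare $h^*=\sign(a+st+b^*)$ with $\sign(a+st'+b^*)$. The variable $a+st$ has density at most $1$. The variable $a+st'$ has density at most $1/\max\{|w|,s\}\le2$. Also $|w|\le2$, so $|a-\bar a|\le1/R$ except with probability $4/R^2$. Replacing $a$ by $\bar a$ thus changes each of the two errors by $O(1/R)$. After this replacement, by Lemma~\ref{lem:smooth}(a), the errors differ by at most
\[
\sum_{j,o}\big|\Cov\big(q_{j,o},\one\{t>-(a_j+b^*)/s\}\big)\big|\lesssim\frac1R+R^2\sqrt{\tau R}=\frac2R .
\]
Fixing the best value of $t'$ proves the claim.

Now run the walks of Algorithm~2 from $w=0$, using these tests, step length $\gamma/R^2$, and $\lceil R^4/\gamma^2\rceil$ steps. By Theorem~\ref{thm:dir} and the computation \eqref{eq:step}, each walk visits a point satisfying the conclusion of the claim with probability $2^{-\poly(R)}$. So among $2^{\poly(R)}\log(1/\delta)$ walks, one does with probability at least $1-\delta/2$.

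Let $\mathcal W$ be the set of points visited. The class $\{\sign(\ip{w,x}+b):w\in\mathcal W,\ b\in\R\}$ has VC dimension $O(\log|\mathcal W|)$. We minimize the empirical error over this class, by sorting along each $w$, on $O(\eps^{-2}\log(|\mathcal W|/\delta))$ fresh samples. With probability at least $1-\delta/2$, this loses at most $\eps/4$. The total excess error is $\eps/2+O(1/R)\le\eps$, and each call to Algorithm~1 has $k=O(\eps^{-2}\log(1/\eps))$.
\end{proof}

\section{Conclusions}

For ReLU regression and for halfspaces, we obtained running times under arbitrary isotropic log-concave marginals whose exponents match the Gaussian SQ lower bounds up to a logarithmic factor. The slow rate of polynomial approximation under exponential tails is therefore no computational barrier for these two problems.

Three questions remain. Can the bias be removed from the output of Theorem~\ref{thm:main}, or can the algorithm be made to compete with arbitrarily biased ReLUs? Either would give a proper PTAS. Is the logarithmic factor in the exponent needed? Can the factor $2^{\poly(1/\eta)}$ be reduced to $2^{\tilde O(1/\sqrt\eta)}$?

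\appendix

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

Let $\mu$ be the density of $x$, let $h=4C_P$, and let $\varphi_h$ be the density of $N(0,hI)$. Define a Markov chain $X_0,Y_0,X_1,\dots,Y_{\ell-1},X_\ell$ as follows. Draw $X_0$ from $\mu$. Obtain $Y_j$ by adding independent $N(0,hI)$ noise to $X_j$. Then draw $X_{j+1}$ from the density proportional to $\mu(x)\varphi_h(Y_j-x)$, which is the conditional law of $X_j$ given $Y_j$. Every $X_j$ has law $\mu$. Set
\[
\phi(x)=x-\E[X_\ell\mid X_0=x].
\]
For a Lipschitz function $f:\R^d\to\R$, write
\[
Af(y)=\E[f(X_0)\mid Y_0=y],\qquad Qf(x)=\E_{\omega\sim N(0,I)}Af(x+\sqrt h\,\omega).
\]
Then $Q$ is the transition operator from $X_j$ to $X_{j+1}$. In particular, $\ip{u,x-\phi(x)}=Q^\ell f(x)$ for $f=\ip{u,\cdot}$.

\emph{The Lipschitz bound.} Differentiating under the integral gives, for a unit vector $u$,
\[
\ip{u,\nabla Af(y)}=h^{-1}\,\Cov\big(f(X_0),\ip{u,X_0}\mid Y_0=y\big).
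\]
If $f$ is $1$-Lipschitz, both conditional variances are at most $h$, by Fact~\ref{f:bl}. So $Af$ is $1$-Lipschitz, and hence so is $Qf$. Thus $x-\phi(x)$ is a $1$-Lipschitz map, and $\phi$ is $2$-Lipschitz.

\emph{Proof of (i).} Gaussian integration by parts gives $\nabla Qf(x)=h^{-1/2}\,\E[Af(x+\sqrt h\,\omega)\,\omega]$. By Cauchy--Schwarz, $|\nabla Qf(x)|^2\le h^{-1}\Var(Af(Y_0)\mid X_0=x)$. Fact~\ref{f:kls} and two applications of the law of total variance give
\[
\Var\,Qf(X_0)\le\frac{C_P}h\,\E\,\Var(Af(Y_0)\mid X_0)\le\frac14\Var\,Af(Y_0)\le\frac14\Var f(X_0).
\]
Iterate this $\ell$ times, starting from $f=\ip{u,\cdot}$. Since $Q$ preserves means, $\E\ip{u,x-\phi(x)}^2\le4^{-\ell}|u|^2$.

\emph{Proof of (ii).} The joint density of the chain is
\[
\prod_{j=0}^{\ell}\mu(x_j)\ \prod_{j=0}^{\ell-1}\frac{\varphi_h(y_j-x_j)\,\varphi_h(y_j-x_{j+1})}{(\mu*\varphi_h)(y_j)},
\]
which is unchanged when the sequence is reversed. By construction, $U=\sum_{j<\ell}(Y_j-X_j)$ has law $N(0,\ell hI)$. By reversal, so does $U'=\sum_{j<\ell}(Y_j-X_{j+1})$. Since $X_0-X_\ell=U'-U$, we have $\phi(X_0)=\E[U'-U\mid X_0]$. For convex $F\ge0$, Jensen's inequality gives
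\[
\E F(\phi(X_0))\le\E F(U'-U)\le\tfrac12\E F(2U')+\tfrac12\E F(-2U).
\]
Both $2U'$ and $-2U$ have law $N(0,4\ell hI)=N(0,\nu I)$. \qed

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

We repeatedly use that $|\Cov(q,Z)|\le\|Z-z\|_2$ for any constant $z$.

(a) Esseen's inequality \cite[Chapter V]{Pet75} states the following. If $F_1,F_2$ are distribution functions with characteristic functions $\chi_1,\chi_2$, and $F_2$ has density at most $1$, then
\[
\sup_b|F_1(b)-F_2(b)|\lesssim\frac1R+\int_{-R}^R\frac{|\chi_1(\lambda)-\chi_2(\lambda)|}{|\lambda|}\,d\lambda .
\]
We may assume that $\E q>0$. Take $F_1(b)=\E[q\one\{t\le b\}]/\E q$ and $F_2(b)=\Pr[t\le b]$. Then
\[
\E[q]\,|\chi_1(\lambda)-\chi_2(\lambda)|=|\Cov(q,e^{i\lambda t})|\le\min\{\tau,|\lambda|\}\le\sqrt{\tau|\lambda|}\qquad(|\lambda|\le R).
\]
Multiplying Esseen's inequality by $\E q$ gives (a).

(b) Let $\zeta$ have density proportional to $(\sin(r/4)/r)^4$. It is symmetric, and its characteristic function $\chi$ vanishes outside $[-1,1]$. For $u\in\R$, put $\sigma^R(u)=\E\sigma(u+\zeta/R)$ and $H=\sigma^R-\sigma$. We bound the covariance of $q$ with each of $H(t+b)$ and $\sigma^R(t+b)$.

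By symmetry of $\zeta$, we have $H(u)=R^{-1}\E\sigma(\zeta-R|u|)$. Hence $0\le H(u)\lesssim R^{-1}/(1+R^2u^2)$. The function
\[
K(u)=\int_0^1(1-\lambda)^2\cos(\lambda u)\,d\lambda=\frac{2(u-\sin u)}{u^3}
\]
lies between two positive constant multiples of $1/(1+u^2)$. So $H(u)\le K_R(u):=CK(Ru)/R$. The integral formula gives $|\Cov(q,K_R(t+b))|\lesssim\tau$, and the density bound gives $\E K_R(t+b)\le\int K_R\lesssim R^{-2}$. Since $q\ge0$ and $0\le H\le K_R$,
\[
|\Cov(q,H(t+b))|\le\max\big\{\E[qK_R(t+b)],\ \E[q]\,\E K_R(t+b)\big\}\lesssim\E[q]/R^2+\tau .
\]

Next, the identity $|u|=\frac2\pi\int_0^\infty(1-\cos\lambda u)\lambda^{-2}d\lambda$ gives
\[
\sigma^R(u)=\frac u2+\frac1\pi\int_0^\infty\frac{1-\chi(\lambda/R)\cos\lambda u}{\lambda^2}\,d\lambda .
\]
The integrand is nonnegative, so expectations may be taken under the integral. Therefore
\[
|\Cov(q,\sigma^R(t+b))|\le\frac12|\Cov(q,t)|+\frac1\pi\int_0^R\frac{|\Cov(q,\cos\lambda(t+b))|}{\lambda^2}\,d\lambda .
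\]
Since $1-\cos u\le u^2/2$ and $\E t^4\le C$, the last integrand is at most $\min\{\tau/\lambda^2,\ C(1+|b|)^2\}$. Its integral is $O((1+|b|)\sqrt\tau)$. Finally, $|t-\sin(\lambda t)/\lambda|\le\lambda t^2/2$, so taking $\lambda=\sqrt\tau$ gives $|\Cov(q,t)|\le\tau/\lambda+C\lambda\lesssim\sqrt\tau$. Adding the bounds proves (b). \qed

\section{Proof of Lemma~\ref{lem:warm}}\label{app:warm}

We run stochastic gradient descent on the surrogate loss of \cite{DGKKS20}, ignoring examples of large norm. The analysis follows \cite{DGKKS20,WZDD23}.

Let $\one_B$ be the indicator that $|x|^2\le10d$. We first show that, with $c_0=1/16000$,
\begin{equation}\label{eq:sc}
\E[(\sigma_u-\sigma_v)^2\one_B]\ge c_0|u-v|^2\qquad\text{for all }u,v\in\R^d .
\end{equation}
Assume that $u\ne v$ and $|u|\ge|v|$, so that $|u|\ge|u-v|/2$. By Fact~\ref{f:lc} and Markov's inequality, the three events
\[
\ip{u,x}\ge|u|/20,\qquad|\ip{u-v,x}|\ge|u-v|/20,\qquad|x|^2\le10d
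\]
hold together with probability at least $1/e-1/20-1/10-1/10>1/10$. When they do, $|\sigma_u-\sigma_v|$ equals either $\ip{u,x}$ or $|\ip{u-v,x}|$, and so it is at least $|u-v|/40$. This proves \eqref{eq:sc}. Taking $v=0$ shows that $L(\sigma_w)\to\infty$ as $|w|\to\infty$, so $w^*$ exists. Since $\|\sigma_{w^*}\|_2\le2$, it also shows that $|w^*|\lesssim1$.

Start at $w=0$. For each fresh sample, replace $w$ by $w-\alpha g$, where $g=(\sigma_w(x)-y)\,x\,\one_B$ and $\alpha=c_0/(40d)$. Let $s=|w-w^*|$. As $\sigma$ is nondecreasing and $1$-Lipschitz, $(\sigma_w-\sigma_{w^*})\ip{w-w^*,x}\ge(\sigma_w-\sigma_{w^*})^2$. Hence, conditionally on $w$,
\[
\E\ip{g,w-w^*}\ge c_0s^2-s\sqrt\opt,\qquad\E|g|^2\le20d\,(s^2+\opt).
\]
Using $2s\sqrt\opt\le c_0s^2+\opt/c_0$, we obtain
\[
\E|w-\alpha g-w^*|^2\le\Big(1-\frac{\alpha c_0}2\Big)s^2+\alpha\Big(\frac1{c_0}+\frac{c_0}2\Big)\opt .
\]
After $O(d\log(1/\eps))$ steps, $\E|w-w^*|^2\lesssim\opt+\eps$. So with probability at least $9/10$, the result lies within $r=C\sqrt{\opt+\eps}$ of $w^*$.

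Repeat this $O(\log(1/\delta))$ times. With probability at least $1-\delta/3$, more than half of the results lie within $r$ of $w^*$. Among the balls that are centered at a result and contain more than half of the results, choose a smallest one, and return its center. Its radius is at most $2r$, and it contains a point within $r$ of $w^*$. So its center is within $3r$ of $w^*$. \qed

\section{Proof of Theorem~\ref{thm:sq}}

An SQ algorithm chooses functions of $(x,y)$ with values in $[-1,1]$ and receives their expectations up to an additive tolerance. We use the hard instances of \cite{DKPZ21}, together with the following bound from that paper: there is $c_1>0$ such that, for $t\sim N(0,1)$ and $k\ge1$, every polynomial $p$ of degree at most $k$ has $\E|\sigma(t)-p(t)|\ge c_1/k$.

Let $k=\lfloor c_1/\sqrt{3\eta}\rfloor$. By $L^1$--$L^\infty$ duality, there is $g:\R\to[-1,1]$ that is orthogonal to all polynomials of degree at most $k$ and has $\E[g(t)\sigma(t)]\ge c_1/k$. For a unit vector $v$, let $g_v(x)=g(\ip{v,x})$. Let $\D_v$ have $x\sim N(0,I)$ and $y\in\{\pm1\}$ with $\E[y\mid x]=g_v(x)$.

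Under $\D_v$, the weight vector $(c_1/k)v$ shows that $\opt\le1-c_1^2/k^2\le1-3\eta$. A successful output $h$ must therefore satisfy
\[
1-2\E[hg_v]+\|h\|_2^2=L(h)\le(1+\eta)(1-3\eta)+\eta\le1-\eta .
\]
This forces $0<\|h\|_2<\infty$ and $\E[hg_v]\ge\sqrt\eta\,\|h\|_2$.

Choosing unit vectors at random gives a set $V$ of size $2^{\Omega(\sqrt d)}$ with $|\ip{u,v}|\le d^{-1/4}$ for distinct $u,v\in V$. The Hermite expansion of $g$ starts above degree $k$, so $|\E[g_ug_v]|\le\beta:=d^{-(k+1)/4}$ for such pairs. Suppose that $\|F\|_2\le1$ and that $N$ vectors $v\in V$ have $\E[Fg_v]\ge\sqrt{2\beta}$. Summing over them gives $2\beta N^2\le\|\sum g_v\|_2^2\le N+\beta N^2$, so $N\le1/\beta$. The same holds for $-F$.

Suppose that the algorithm makes at most $Q$ queries, all of tolerance at least $\sqrt{2\beta}$. Each query has the form $F_0(x)+yF_1(x)$ with $|F_1|\le1$, and its expectation under $\D_v$ is $\E F_0+\E[F_1g_v]$. Let the oracle answer $\E F_0$ whenever this is valid. Fix the random bits of the algorithm, and consider the run in which all answers have this form. Each answer is invalid for at most $2/\beta$ vectors $v\in V$. For $d$ large we have $2\beta\le\eta$, so the output of this run is successful for at most $1/\beta$ vectors. Averaging over the random bits and over $v\in V$ gives
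\[
\frac23\le\frac{2Q+1}{\beta|V|}.
\]
For a small absolute $c>0$ and $d\ge d_0(\eta)$, this implies $Q\ge2^{d^c}$, and we also have $\sqrt{2\beta}\le d^{-c/\sqrt\eta}$. \qed

\end{document}
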